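# Optimal Tracking of Time-Varying Interactions using Finite-Variance Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive directed information (ADI) follows a changing interaction by filtering noisy estimates of instantaneous directed information. For a piecewise constant interaction and noise of bounded variance, Oselio, Sadeghian, Savarese and Hero gave a cumulative mean squared error bound that grows at least like $\sqrt T$ in the horizon $T$. Here, we determine the optimal error. For $m$ transitions, range $B$ and noise variance at most $\sigma^2$, it is $(1+o(1))[m\kappa+(m+1)\sigma^2]\ln(T/m)$ as $T/m\to\infty$, where
$$\kappa=\frac{B\sqrt{B^2+4\sigma^2}}{2\operatorname{arsinh}(B/2\sigma)}.$$
An ensemble estimator attains this value without knowing $T$, $m$, $B$ or $\sigma$. We also find the optimal error up to universal factors for all values of these four parameters.

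**Index Terms:** adaptive directed information, ensemble methods, change points, heavy tails, minimax estimation

## 1. Introduction

Interactions among people, neurons or vehicles change over time, often abruptly. ADI describes them by smoothing a sequence of instantaneous directed information estimates. These estimates are nonlinear functions of few samples, so it is useful to assume no more about their errors than a variance bound.

Under that assumption, Oselio et al. [15, Theorem 3.1] analyze a fixed shares ensemble of $n_t$ filters with parameters $\beta$ and $\gamma$. Their bound on the cumulative mean squared error (MSE) is
$$\frac m\gamma\ln n_t-\frac1\gamma\ln\beta^m(1-\beta)^{T-m}+\frac\gamma8T+m\sigma^2\ln\frac Te .$$
For every tuning, this is at least $\sqrt{mT\ln(T/m)/2}$.

In this paper, a modified ensemble is shown to have logarithmic error with the best possible leading constant. Each level of the signal costs $\sigma^2\ln(T/m)$ to learn, and each transition costs $\kappa\ln(T/m)$ to notice. The constant $\kappa$ is close to $2\sigma^2$ for small ranges and grows like $B^2/\ln(B^2/\sigma^2)$ for large ones. No minimum jump size or spacing is assumed.

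Sec. 2 reviews earlier work. Sec. 3 defines the estimator and states the results. Sec. 4 treats dependent errors and multiple interactions, and Sec. 5 concludes. The main proofs are in the appendices.

## 2. Related Work

The estimator of [15] builds on fixed shares [9] and growing ensembles [18]. Online estimation of piecewise regular signals has mostly been studied under sub-Gaussian noise [3], [5]. The closest work is by Gafni, Iyengar and Zeevi [6]. For prediction with sub-Gaussian proxy $\sigma^2$, they prove an upper bound $O(\sigma^2(m+1)\ln T+mB^2)$ and a lower bound $\Omega(\sigma^2(m+1)\ln(T/(m+1)))$. We treat a larger noise class and obtain bounds that match in the leading constant. Our lower bound also shows that their upper bound cannot hold under a variance assumption alone.

For heavy-tailed data, online change detection is studied in [17] and [20]. In particular, Tang et al. [20] show that the delay for a large jump $\Delta$ decreases only like $1/\ln(\Delta/\sigma)$, which anticipates the growth of $\kappa$. Their results concern the order of the delay for one change. Heavy-tailed dynamic regret for general convex losses, where the rates are polynomial, is treated in [1]. Aggregation against a fixed expert under moment conditions is treated in [2], [13].

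Several of our tools come from earlier work. Nishiyama and Sason [14] showed that two-point laws minimize relative entropy for given means and variances. The quantity $B^2/\kappa$ is their minimum in the case of equal variances. Our weight update combines Catoni's polynomial $1+x+x^2/2$ [4] with second-order expert updates [7]. Our alarm is a CUSUM rule [16] with nonanticipating estimates [11], analyzed through supermartingales as in [19]. The lower bound adapts Lai's window argument [10] and Merhav's separation of the costs of levels and transition times [12].

## 3. ADI and Optimal Ensemble Estimation

### 3.1. Definition of the Tracking Problem

Fix two entities $i,j$. Let $\theta_t=\mathrm I(\mathbf X^i_{1:t};X^j_t\mid \mathbf X^j_{1:t-1})$ be the instantaneous directed information and $Y_t=\theta_t+\epsilon_t$ its estimate. These are $i_t$ and $\hat i_t$ in [15].

The sequence $\theta_t$ is deterministic, lies in $[0,B]$, and has at most $m$ transitions, where $1\le m<T$. The noise is adapted to a filtration $(\mathcal F_t)$. Writing $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, we assume
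$$\mathbb E_{t-1}\epsilon_t=0,\qquad \mathbb E_{t-1}\epsilon_t^2\le\sigma^2. \tag{1}$$
This includes the independent noise of [15], with $\sigma^2=\max_t\sigma_t^2$.

An ADI estimator outputs a function $a_t$ of $Y_1,\dots,Y_t$. Its cumulative MSE is
$$\mathcal R=\mathbb E\sum_{t=1}^T(a_t-\theta_t)^2 .$$
Let $R^*$ be the infimum over estimators of the worst-case value of $\mathcal R$. Our lower bounds use only independent noise, so the theorems below also hold for that smaller class.

For $\Delta>0$, put $v=2\operatorname{arsinh}(\Delta/2\sigma)$, so that $\cosh v=1+\Delta^2/2\sigma^2$. Define
$$\kappa(\Delta)=2\sigma^2\frac{\sinh v}{v},\qquad \omega(\Delta)=2\tanh\frac v2\,\Big(\coth v-\frac1v\Big),\qquad \omega(0)=0 .$$
We abbreviate
$$\kappa=\kappa(B),\quad H=B^2+\sigma^2,\quad \rho=\frac{B^2}{\sigma^2},\quad d=\frac{B^2}{\kappa},\quad \Lambda=\ln\Big(1+\frac{Td}m\Big).$$
The letter $C$ denotes a universal constant that may change between lines. The symbols $\asymp$ and $\gtrsim$ hide universal factors.

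The function $\kappa(\cdot)$ is increasing, and
$$2\sigma^2\le\kappa(\Delta)\le2\sigma^2+\frac{\Delta^2}3,\qquad d\asymp\ln(1+\rho),\qquad \frac H\kappa\le1+d\le\frac\kappa{\sigma^2}. \tag{2}$$
The first statement follows by comparing power series. The others follow from $d=v\tanh(v/2)$ at $\Delta=B$, together with $1+v\le2+v^2/3\le\kappa/\sigma^2$.

### 3.2. Expanding the Ensemble at Alarms

The base filters are uniform averages. For $s<t$, let $f_{s,t}$ be the mean of $Y_s,\dots,Y_{t-1}$ clipped to $[0,B]$, and let $f_{t,t}=0$. A filter value $f$ is compared with an estimate $a$ through the score
$$S(y;a,f)=(y-a)^2-(y-f)^2-\omega(|f-a|)\big[(y-a)(y-f)-\sigma^2\big].$$
The last term makes the score bounded above and gives it the exponential moment required for the sharp constant.

The estimator has parameters $\eta$ and $L$. Set $A=\kappa L+H/\eta^2$ and $p_j=1/[j(1+\ln j)^2]$, noting that $\sum_{j\ge1}p_j\le2$. Starting from $w_{1,1}=1$, perform three steps at each time $t$.

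1. **Estimate.** Output $a_t=\sum_{s\le t}w_{s,t}f_{s,t}$.

2. **Reweight.** Let $\tilde w_{\cdot,t}$ be the probability vector with $\tilde w_{t+1,t}=0$ and
$$\tilde w_{s,t}\propto w_{s,t}\Big(1+x_{s,t}+\frac{x_{s,t}^2}2\Big),\qquad x_{s,t}=\frac{(f_{s,t}-a_t)(4Y_t-3a_t-f_{s,t})}{8H}.$$

3. **Share.** Raise an alarm if, for some $s\le t$ later than all previous alarms,
$$Z_{s,t}:=\sum_{u=s}^t\big[S(Y_u;a_u,f_{s,u})-\eta(f_{s,u}-a_u)^2\big]\ge A .$$
If there is no alarm, set $w_{s,t+1}=\tilde w_{s,t}$. Otherwise set
$$w_{s,t+1}=\frac12\tilde w_{s,t}+\frac12\,\frac{p_{t+2-s}}{p_1+\dots+p_{t+1}},\qquad s\le t+1 .$$

Step $t$ takes $O(t)$ operations. The output $a_t$ does not use $Y_t$, so it is also a one-step forecast.

**Theorem 3.1.** *Let $0<\eta\le1/100$ and $L\ge\ln(e+T/m)$. Under (1), the ensemble satisfies*
$$\mathcal R\le(1+C\eta)\big[m\kappa+(m+1)\sigma^2\big]L+\frac{CmH}{\eta^2}.$$

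Appendix A contains the proof.

### 3.3. Optimality and Adaptation

**Theorem 3.2.** *(a) For all $1\le m<T$ and all $B,\sigma>0$,*
$$R^*\asymp\min\Big\{T\sigma^2,\ m\kappa\ln\Big(1+\frac{TB^2}{m\kappa}\Big)\Big\}.$$
*(b) Along any sequence of parameters $(T,m,B,\sigma)$ with $\Lambda/(1+d)\to\infty$,*
$$R^*=(1+o(1))\big[m\kappa+(m+1)\sigma^2\big]\Lambda .$$

For fixed $B$ and $\sigma$, the condition in (b) is simply $T/m\to\infty$, and then $\Lambda\sim\ln(T/m)$.

No range is stated in [15], although the term $\gamma T/8$ there comes from a regret bound for bounded losses. Letting $B\to\infty$ in (a) shows that a range is necessary. Without one, no estimator improves on $a_t=Y_t$ by more than a constant factor.

**Theorem 3.3.** *There is one estimator, depending on none of $T,m,B,\sigma$, whose worst-case MSE is $(1+o(1))R^*$ as $T/m\to\infty$, for every fixed $B,\sigma>0$.*

These theorems are proved in Appendices B and C.

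## 4. Extensions for Interactions in a Scene

### 4.1. Overlapping Kernel Windows

The estimates $Y_t$ in [15] are computed from kernel covariance estimates, so neighboring errors can be dependent. To model this, replace $\mathbb E_{t-1}$ by $\mathbb E_{t-q}$ in (1). The minimax error at horizon $qT$ is then exactly $qR^*$, with $R^*$ evaluated at horizon $T$.

For the upper bound, run a separate estimator on each residue class modulo $q$. Each class satisfies (1) and has at most $m$ transitions. For the lower bound, repeat each observation of the original model $q$ times. Averaging the corresponding $q$ outputs gives an estimator for the original model, with at most $1/q$ of the error by convexity.

### 4.2. Many Pairs of Actors

Let $\theta_t$ be a vector of interactions in a compact convex set of diameter $B$, and replace squares by squared Euclidean norms in (1) and in $\mathcal R$. Theorems 3.1 and 3.2 then hold with no dependence on the dimension.

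To see this, project the base filters onto the set and use an inner product in $x_{s,t}$. Evaluate $S$ after projecting onto the line through $a$ and $f$. This projection preserves $\|\theta-a\|^2-\|\theta-f\|^2$ and increases neither the errors nor the variance, so Lemma A.1 applies. The other upper-bound arguments are unchanged. The lower bounds apply on a diameter of the set.

## 5. Conclusion

We determined the minimax error of ADI tracking under a variance bound. Its order is given for all parameters, and its leading constant whenever $\Lambda/(1+d)\to\infty$. The guarantees concern the modified ensemble, and no claim is made about the original fixed shares update. The least favorable noise used here changes its law at transitions, so the sharp constant for identically distributed noise is left open.

## A. Proof of Theorem 3.1

The proof uses two one-step lemmas and two propositions. The first proposition bounds the number of alarms by the error, and the second bounds the error by the number of alarms.

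In both lemmas, $Y$ has mean $\theta\in[0,B]$ and variance at most $\sigma^2$.

**Lemma A.1.** *Let $a,f\in[0,B]$, $\Delta=|f-a|$, $r=\theta-a$ and $g=\theta-f$. Then $0\le\omega(\Delta)\le\min(2,\Delta/\sigma)$, and $S=S(Y;a,f)$ satisfies*

*(i) $\mathbb ES\ge r^2-g^2-\omega(\Delta)|rg|$;*

*(ii) $S\le5H$;*

*(iii) $\mathbb E\exp(S/\kappa)\le\exp(6\Delta|r|/\kappa)$.*

*Proof.* The case $f=a$ is trivial. By scaling and reflection, take $\sigma=1$ and $f>a$. Put $c=\cosh(v/2)$, $z=\tanh(v/2)$ and
$$\lambda=\coth v-\frac1v=\frac1{v\sinh v}\int_0^v x\sinh x\,dx .$$
The bounds $x\le v$ and $\sinh x\le(x/v)\sinh v$ give $\lambda\le\min(1,v/3)$. In particular, $\ln(\sinh x/x)$ has derivative at most 1. Hence $\sinh x/\sinh v\ge(x/v)e^{x-v}\ge(x/v)^{1+v}$ on $(0,v]$, which gives $\lambda\ge v/(v+3)$.

The bounds on $\omega=2z\lambda$ follow from $2z\le\min(2,\Delta)$. Part (i) follows from $\mathbb E(Y-a)(Y-f)\le1+rg$.

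For (ii), let $X=(Y-(a+f)/2)/c$. Direct substitution gives $S=\kappa(\Delta)\psi(X)$, where
$$\psi(x)=vx-\frac{v\lambda}2(x^2-1)=\psi_*-\frac{v\lambda}2\Big(x-\frac1\lambda\Big)^2,\qquad \psi_*=\frac v2\Big(\lambda+\frac1\lambda\Big).$$
We have $\psi_*\le v+3/2$ and $\kappa(\Delta)v\le2\cosh v=2+\Delta^2$. By (2), $S\le5+3\Delta^2/2\le5H$.

For (iii), we first bound $e^\psi$ by a quadratic. Let $k=v/\sinh v<1$ and
$$q(x)=\cosh v+x\sinh v+\tfrac12(\cosh v-k)(x^2-1).$$
Its discriminant is $k^2-1<0$, so $q>0$. Moreover,
$$q(\pm1)=e^{\pm v},\qquad \frac{q'(\pm1)}{q(\pm1)}=\pm(1-ke^{\mp v})=v(1\mp\lambda).$$
Thus $F=\ln q-\psi$ and $F'$ both vanish at $\pm1$. By Rolle's theorem, $F'$ has a third zero in $(-1,1)$. Since $qF'$ is a cubic with positive leading coefficient, $F'$ has the sign pattern $-,+,-,+$. Therefore $F\ge0$, that is, $e^\psi\le q$.

If $X'$ has mean $-z$ and variance at most $V/c^2$, then $\mathbb EX'^2-1\le(V-1)/c^2$. Using $\cosh v-z\sinh v=1$ and $\cosh v-k\le2c^2$, we obtain
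$$\mathbb Ee^{\psi(X')}\le\max(1,V). \tag{3}$$

The variable $X$ has mean $-z+r/c$. Put $u=r/[c(z+1/\lambda)]$. When $u<1$, let
$$X'=\frac1\lambda+\frac{X-1/\lambda}{1-u},\qquad p=(1-u)^2 .$$
Then (3) applies with $V=1/p$, and $\psi(X)=(1-p)\psi_*+p\,\psi(X')$. There are three cases.

- If $u\le0$, then $\psi(X)\le\psi(X')$, so $\mathbb Ee^{\psi(X)}\le1$.
- If $0<u<1$, Jensen's inequality gives $\ln\mathbb Ee^{\psi(X)}\le(1-p)\psi_*+p\ln(1/p)\le2u(\psi_*+1)$.
- If $u\ge1$, the same final bound follows from $\psi\le\psi_*$.

Now $|u|\le\lambda|r|/c$, $\lambda(\psi_*+1)\le4v/3$ and $v/c=2\Delta/\kappa(\Delta)$. Hence $\ln\mathbb Ee^{S/\kappa(\Delta)}\le6\Delta|r|/\kappa(\Delta)$. Jensen's inequality with exponent $\kappa(\Delta)/\kappa\le1$ gives (iii). ∎

**Lemma A.2.** *Let $w$ be a probability vector on countably many values $f_s\in[0,B]$, and let $a=\sum_sw_sf_s$. If $\tilde w$ is given by step 2 and $w_s>0$, then*
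$$(\theta-a)^2-(\theta-f_s)^2\le4H\,\mathbb E\ln(\tilde w_s/w_s).$$

*Proof.* Let $\phi(x)=1+x+x^2/2$ and $D_s=f_s-a$. Since $\phi(x)\phi(-x)\ge1$, we have $\ln\phi(x)\ge-\ln\phi(-x)\ge x-x^2/2$. Direct calculation, using $a+D_s/4\in[0,B]$, gives
$$\mathbb Ex_s=\frac{(\theta-a)^2-(\theta-f_s)^2}{4H}+\frac{D_s^2}{8H},\qquad \frac12\mathbb Ex_s^2\le\frac{D_s^2}{8H},\qquad \sum_sw_sx_s=-\sum_s\frac{w_sD_s^2}{8H}.$$
The first two relations give $4H\,\mathbb E\ln\phi(x_s)\ge(\theta-a)^2-(\theta-f_s)^2$. The last two give $\mathbb E\sum_sw_s\phi(x_s)\le1$, so the logarithm of the normalizer has nonpositive mean. ∎

Write $r_t=\theta_t-a_t$ and $g_{s,t}=\theta_t-f_{s,t}$. Let $N(I)$ count the alarms in an interval $I$, and let $N=N([1,T])$.

Suppose that $\tau\le t_1$ is a stopping time, with $t_1$ fixed. Let $\mathcal J$ be an $\mathcal F_\tau$-measurable set of $J$ filters, each of weight at least $\underline w$ at time $\tau+1$. Then
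$$\mathbb E_\tau\sum_{t=\tau+1}^{t_1}\Big(r_t^2-\frac1J\sum_{s\in\mathcal J}g_{s,t}^2\Big)\le4H\ln\frac1{J\underline w}+3H\,\mathbb E_\tau N((\tau,t_1]). \tag{4}$$
To see this, sum Lemma A.2 over time and average over $\mathcal J$. An alarm lowers a log weight by at most $\ln2<3/4$. The final log weights have average at most $-\ln J$ by concavity.

**Proposition A.3.** *For every signal in $[0,B]$, we have $H\,\mathbb EN\le\eta^2m\kappa+9\eta\mathcal R$.*

*Proof.* Let $\tilde Z_{s,t}=Z_{s,t}-(9/\eta)\sum_{u=s}^tr_u^2$ and $\xi_s=\max_{s\le t\le T}\tilde Z_{s,t}$. Since $6\Delta|r|\le\eta\Delta^2+9r^2/\eta$, Lemma A.1(iii) shows that $\exp(\tilde Z_{s,t}/\kappa)$ is a supermartingale starting from 1. Ville's inequality gives $\mathbb P(\xi_s\ge\kappa x)\le e^{-x}$. Therefore $\mathbb E(\xi_s-\kappa L)_+\le\kappa e^{-L}$.

If filter $s$ triggers an alarm at time $t$, then
$$\frac H{\eta^2}\le(\xi_s-\kappa L)_++\frac9\eta\sum_{u=s}^tr_u^2 .$$
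Choose one triggering filter for each alarm. The resulting intervals $[s,t]$ are disjoint. Sum over alarms, take expectations, and use $Te^{-L}\le m$. ∎

**Proposition A.4.** *Let $\theta_t$ be constant on an interval $I$ of length $n\ge1$. Put $h=1+\ln n$ and $U=\eta\kappa(L+h)+H/\eta^2$. Then*
$$\mathbb E\sum_{t\in I}r_t^2\le\kappa L+\sigma^2h+CU+3H\,\mathbb EN(I).$$

*Proof.* Relabel time so that $I=\{1,\dots,n\}$. Let $\tau$ be the first alarm in $I$, or $n$ if there is none. Define
$$M_j=\sum_{t=1}^j\epsilon_t,\qquad Q=\sum_{j=1}^n\frac{M_j^2}{j^2},\qquad g_t=g_{1,t}.$$
Then $\mathbb EQ\le\sigma^2h$. Clipping cannot increase an error, so $|g_{j+1}|\le|M_j|/j$ for $1\le j<n$. Likewise, for $s\in I$,
$$\mathbb E_{s-1}\sum_{t=s}^ng_{s,t}^2\le B^2+\sigma^2h. \tag{5}$$

*Before the alarm.* For $1\le s\le t\le\tau$, the alarm rule and Lemma A.1(ii) give $Z_{s,t}\le A+5H$. By Lemma A.1(i), the conditional mean increment of $Z_{s,t}$ is at least
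$$r^2-g^2-\omega|rg|-2\eta(r^2+g^2),\qquad r=r_t,\quad g=g_{s,t}. \tag{6}$$

Let $K=\lceil\eta^{-3}\rceil$. Let $\zeta$ be the first $j\in[K,n]$ with $|M_j|>\eta\sigma j$, or $\infty$ if there is none. Doob's inequality on dyadic ranges gives
$$\mathbb P(\zeta<\infty)\le\sum_{i\ge0}\frac{2^{i+1}K}{\eta^24^iK^2}\le4\eta .$$

First take $s=1$. For $K<t\le\zeta$ we have $|g|\le\eta\sigma$, so
$$\omega|rg|\le\eta(|r|+|g|)|r|\le2\eta(r^2+g^2).$$
For $t\le K$, use $\omega|rg|\le\eta r^2+g^2/\eta$. The terms $g^2/\eta$ have expected sum at most $[B^2+\sigma^2(1+\ln K)]/\eta\le CH/\eta^2$. Optional stopping now yields
$$(1-4\eta)\,\mathbb E\sum_{t\le\tau\wedge\zeta}r_t^2\le\kappa L+(1+4\eta)\,\mathbb E\sum_{t\le\tau}g_t^2+\frac{CH}{\eta^2}.$$

On $\{\zeta<\tau\}$, take $s=\zeta+1$. Since $\omega\le2$, expression (6) is always at least $r^2/4-4g^2$. Optional stopping and (5) give
$$\mathbb E_\zeta\sum_{\zeta<t\le\tau}r_t^2\le4(A+5H)+16(B^2+\sigma^2h).$$
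This event has probability at most $4\eta$, so its contribution is at most $CU$. Combining the two bounds and using (5),
$$\mathbb E\sum_{t\le\tau}r_t^2\le\kappa L+\mathbb E\sum_{t\le\tau}g_t^2+CU. \tag{7}$$

*After the alarm.* Further error arises only on $\{\tau<n\}$.

If $\sigma^2\le\eta\kappa$, apply (4) to the single filter $s=\tau+1$, whose weight is at least $1/4$. By (5), the expected remaining error is at most $CU+3H\,\mathbb EN(I)$. Together with (5) and (7), this proves the claim.

Suppose instead that $\sigma^2>\eta\kappa$. Then $\eta H\le\kappa$ by (2). Apply (4) to the filters $s=1+i$ with $0\le i<J=\lceil\eta^2\tau\rceil$. Each has weight at least $p_{\tau+1}/4\ge1/(8\tau h^2)$. Since $\ln h\le\ln\eta^{-2}+\eta^2h$, the logarithmic term in (4) is at most
$$4H\ln(8h^2/\eta^2)\le CU.$$

For $\tau\le j<n$, these indices satisfy $i<\eta^2j$. Hence
$$g_{1+i,j+1}^2\le\frac{(|M_j|+|M_i|)^2}{(1-\eta^2)^2j^2}\le(1+C\eta)\frac{M_j^2}{j^2}+\frac C\eta\,\frac{M_i^2}{j^2}.$$
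Also $M_0=0$, $\sum_{j\ge\tau}j^{-2}\le2/\tau$ and $J\tau\ge i^2/\eta^2$. It follows that, on every sample path,
$$\sum_{t\le\tau}g_t^2+\frac1J\sum_{i<J}\sum_{t=\tau+1}^ng_{1+i,t}^2\le B^2+(1+C\eta)Q .$$
Adding (4) to (7) and using $\mathbb EQ\le\sigma^2h$ proves the claim. ∎

To finish the proof, split time into constant segments $I_0,\dots,I_m$, allowing empty ones. On $I_0$, inequality (4) with $\tau=0$ and $w_{1,1}=1$ bounds the error by $B^2+\sigma^2h+3H\,\mathbb EN(I_0)$. Apply Proposition A.4 to the other nonempty segments.

By concavity, the values of $h$ sum to at most $\sum_k[1+\ln(e+|I_k|)]\le(m+1)(1+L)$. Proposition A.3 then gives
$$\mathcal R\le(1+C\eta)\big[m\kappa+(m+1)\sigma^2\big]L+\frac{CmH}{\eta^2}+27\eta\mathcal R .$$
Since $\mathcal R\le TB^2<\infty$ and $\eta\le1/100$, rearranging proves the theorem. ∎

**Remark A.5.** The proof does not use $m<T$. It also allows up to $m$ exceptional times between the segments $I_k$, with arbitrary signal values in $[0,B]$. These times add at most $mB^2$ to the last display.

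## B. Proof of Theorem 3.2

Throughout this appendix, $\bar n=T/m$.

### B.1. Upper Bounds

Average the data over blocks of length $b=\lceil\eta/\rho\rceil$. The averages satisfy (1) with variance bound $\sigma^2/b$. Run the ensemble on these averages, and use each forecast throughout its block. The last block can be padded because its data are never used.

At most $m$ blocks have a nonconstant signal, and each costs at most $bB^2$. Theorem 3.1 and Remark A.5 give
$$R^*\le(1+C\eta)\big[m\kappa(\sqrt bB)+(m+1)\sigma^2\big]\ln\Big(e+\frac{\lceil T/b\rceil}m\Big)+\frac{Cm(\sigma^2+bB^2)}{\eta^2}.$$
Either $b=1$ or $b\rho\le2\eta$. Thus (2) gives $\kappa(\sqrt bB)\le(1+\eta)\kappa$ and $\sigma^2+bB^2\le2\kappa(1+d)$. Also $1/b\le\min(1,\rho/\eta)\le Cd/\eta$, so the logarithm is at most $\Lambda+\ln(C/\eta)$. Therefore
$$R^*\le(1+C\eta)\big[m\kappa+(m+1)\sigma^2\big]\Lambda+\frac{Cm\kappa(1+d)}{\eta^2}. \tag{8}$$
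Taking the limit in (b) and then letting $\eta\to0$ proves its upper bound.

For (a), the estimators $a_t=Y_t$ and $a_t=0$ give $R^*\le T\min(\sigma^2,B^2)$. It remains to show $R^*\le Cm\kappa\Lambda$.

- If $\bar nd\le1$, then $TB^2=m\kappa\bar nd\le2m\kappa\Lambda$.
- If $\bar nd>1$ and $\rho\le\bar n$, then $\Lambda\ge\ln2$, and either $d\le1$ or $d\le C\ln(1+\bar n)\le C\Lambda$. Use (8) with $\eta=1/100$.
- If $\rho>\bar n$, then $\Lambda\gtrsim\ln(1+\bar n)$ and $\kappa\ge\kappa(\sigma\sqrt{\bar n})\gtrsim\sigma^2\bar n/\ln(1+\bar n)$. Hence $T\sigma^2\le Cm\kappa\Lambda$.

### B.2. A Two-Point Model

Fix $0<\sigma_0\le\sigma$, and let $v_0,d_0$ be the values of $v,d$ for the pair $(B,\sigma_0)$. Put
$$c_0=\sqrt{\sigma_0^2+B^2/4}=\sigma_0\cosh(v_0/2).$$
For $\theta\in[0,B]$, let $P_\theta$ be the law on $\{B/2-c_0,\ B/2+c_0\}$ with mean $\theta$. Its variance is $V(\theta)=\sigma_0^2+\theta(B-\theta)$, and its Fisher information is $1/V(\theta)$. Given the signal, draw $Y_t\sim P_{\theta_t}$ independently.

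The function $\ln(P_{\theta'}/P_\theta)$ takes values in $[-v_0,v_0]$. On the two support points it is affine in $Y$, with slope at most $v_0/c_0$ in absolute value. Its mean under $P_{\theta'}$ is a relative entropy. By joint convexity, this is largest at opposite endpoints of $[0,B]$, where it equals $v_0\tanh(v_0/2)=d_0$.

Let $W_i$ be the likelihood ratio of $P_{\theta'}$ to $P_\theta$ for $i$ observations. Since $v_0^2/\cosh^2(v_0/2)\le2d_0$, under $P_{\theta'}$ we have
$$\mathbb E\ln W_i\le id_0,\qquad \operatorname{Var}\ln W_i\le2id_0V(\theta')/\sigma_0^2. \tag{9}$$

**Lemma B.1.** *Consider $K$ consecutive windows of length $\ell$. Suppose the signal moves from $\theta$ to $\theta'$ at the start of a uniformly random window $J$, and is otherwise known. If $P_{\theta'}(W_i\le\alpha K)\ge p$ for all $i\le\ell$, then the expected error of any estimator in windows $1,\dots,J$ is at least*
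$$p\,\ell\,(\theta-\theta')^2\,\frac1K\sum_{k=1}^{K-1}\frac k{k+\alpha K}.$$

*Proof.* Consider step $i$ of window $j$, and put $k=K-j$. Let $P(y)$ be the probability of the observed history given $J=j$. This history has joint probability $P(y)/K$ with $\{J=j\}$, and $kP(y)/(KW_i)$ with $\{J>j\}$. For every output $a$,
$$(a-\theta')^2+\frac k{W_i}(a-\theta)^2\ge\frac k{k+W_i}(\theta-\theta')^2 .$$
Multiply by $P(y)/K$ and sum over $y$, $i$ and $j$. ∎

The final average in the lemma is at least $1/15$ when $\alpha=e$ and $K\ge2$. It tends to 1 when $\alpha\to0$ and $K\to\infty$.

Below, $R^*$ is bounded from below by the average error under a random signal. The lemma is applied to one transition at a time, conditionally on all other parameters of the signal.

### B.3. Lower Bound in (a)

Take $\sigma_0=\sigma$. Use $m'=\lceil m/2\rceil$ blocks of length $n_0=\lfloor T/m'\rfloor\ge\max(2,\bar n/2)$. The signal alternates between two levels, with one independently placed transition in each block. Put $x=n_0d$ and $\ell_*=\ln(1+x)/(4d)\le n_0/4$.

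Suppose $\ell_*\ge1$. Use the levels $0$ and $B$, with $\ell=\lfloor\ell_*\rfloor$ and $K=\lfloor n_0/\ell\rfloor\ge4$. Then $K\ge2x/\ln(1+x)\ge\sqrt{1+x}$, so $\ell d\le y:=\frac12\ln K$. By (9) and Chebyshev's inequality,
$$P_{\theta'}(W_i>eK)\le\frac{2y}{(y+1)^2}\le\frac12 .$$
Each block therefore costs at least $\ell_*B^2/60$.

Suppose $\ell_*<1$. Use the two-point model with $B$ replaced by $\Delta=\min(B,\sigma\sqrt{n_0})$. Take the levels $0$ and $\Delta$, with $\ell=1$ and $K=n_0$. Then $W_1\le2+\Delta^2/\sigma^2\le2K$ always, so each block costs at least $\Delta^2/15$.

In both cases, a block costs at least $\min(n_0\sigma^2,\ell_*B^2)/60$. Since $\ell_*B^2=\kappa\ln(1+x)/4\ge\kappa\Lambda/8$, summing over the blocks proves (a).

### B.4. Lower Bound in (b)

The assumption implies $\Lambda\to\infty$, $d=o(\Lambda)$ and $\bar n\to\infty$. Fix $0<\delta<1/4$ and set
$$\sigma_0^2=(1-\delta)\sigma^2,\qquad u=\delta\min(B,\sigma^2/B).$$
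Then $V(\theta)\le\sigma^2$ on $[0,u]\cup[B-u,B]$. Also $d_0\le d/(1-\delta)$, because $d/\rho$ decreases with $\rho$.

Draw independent levels $\mu_0,\dots,\mu_m$. Even-indexed levels have density $(2/u)\sin^2(\pi x/u)$ on $[0,u]$. Odd-indexed levels have its translate to $[B-u,B]$. Each density has Fisher information $4\pi^2/u^2$.

Use blocks $0,\dots,m$ of length $2n_1$, where
$$n_1=\Big\lfloor\frac T{2m+2}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{(1-\delta)^2\Lambda}d\Big\rfloor,\qquad K=\Big\lfloor\frac{n_1}\ell\Big\rfloor .$$
Then $\ell\to\infty$, $n_1d\asymp e^\Lambda$ and $\ln K=(1+o(1))\Lambda$.

Level $\mu_0$ starts at time $\nu_0=1$. For $k\ge1$, level $\mu_k$ starts at a time $\nu_k$ chosen independently and uniformly from the starts of the first $K$ windows of length $\ell$ in block $k$. We bound the error on two disjoint parts of each block.

*Transition cost.* By (9), for $i\le\ell$ the variable $\ln W_i$ has mean at most $(1-\delta)\Lambda$ and variance at most $2\Lambda$. Thus $W_i\le e^{(1-\delta/2)\Lambda}=o(K)$ with probability at least $1-8/(\delta^2\Lambda)$. By Lemma B.1, the expected error in block $k\ge1$ before time $\nu_k+\ell$ is at least
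$$(1-o(1))\,\ell\,(B-2u)^2\ge(1-o(1))(1-2\delta)^4\kappa\Lambda .$$

*Level cost.* Condition on all transition times and on all levels except $\mu_k$. The times $\nu_k+i-1$ with $\ell<i\le n_1$ lie in block $k$. At such a time, exactly $i$ of the available observations depend on $\mu_k$.

We use the van Trees inequality [8]. For a smooth family with Fisher information at most $I_1$, and a smooth prior that vanishes at its endpoints and has information $I_0$, every estimator has Bayes squared error at least $1/(I_0+I_1)$. The error at these times is therefore at least
$$\sum_{i=\ell+1}^{n_1}\frac1{i/\sigma_0^2+4\pi^2/u^2}\ge\sigma_0^2\ln\frac{n_1d}{d\,(\ell+1+4\pi^2\sigma^2/u^2)}.$$
The denominator is at most $\Lambda+d+C\delta^{-2}d\max(\rho,1/\rho)$. This is $e^{o(\Lambda)}$, because $d/\rho\le1/2$ and $\ln(1+\rho)\le Cd=o(\Lambda)$. Each level thus costs at least $(1-o(1))(1-\delta)\sigma^2\Lambda$.

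All these estimates are uniform in $k$. Adding $m$ transition costs and $m+1$ level costs, and then letting $\delta\to0$, proves (b). ∎

## C. Proof of Theorem 3.3

Run a copy of the ensemble for every integer $L\ge1$ and every positive rational triple $(B',\sigma',\eta)$ with $\eta\le1/100$. Give this copy prior weight $P(B',\sigma',\eta)/[L(L+1)]$, where $P$ is a fixed, strictly positive probability mass function. This countable mixture establishes existence, and no claim is made about its running time.

Let epoch $j$ consist of the times with $\lceil\ln\ln(t+2)\rceil=j$. During epoch $j$, clip the outputs of all copies to $[0,j]$ and combine them by steps 1 and 2 with $H=2j^2$. Reset the combining weights to the prior at the start of each epoch. The copies themselves are never restarted.

Fix $B,\sigma$ and a triple with $B'\ge B$ and $\sigma'\ge\sigma$. Consider its copy with $L=\lceil\ln(e+T/m)\rceil$. The epochs with $j<\max(B,\sigma)$ contribute a bounded error. In every later epoch, clipping cannot increase the error of this copy, and Lemma A.2 applies with range $j$ and variance bound $j^2$. The combined estimator's MSE therefore exceeds that of the copy by at most
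$$O(1)+\sum_{j\le\lceil\ln\ln(T+2)\rceil}8j^2\ln\frac{L(L+1)}{P(B',\sigma',\eta)}=O\big((\ln\ln T)^4\big).$$
This is $o(m\ln(T/m))$, since $m\ln(T/m)\ge\ln T$ for $1\le m\le T/e$.

Apply Theorem 3.1 to the copy and let $T/m\to\infty$. Then let $B'\downarrow B$, $\sigma'\downarrow\sigma$ and $\eta\downarrow0$. The continuity of $\kappa$ and Theorem 3.2(b) complete the proof. ∎
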